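# ONE SLOW COPY SUFFICES: LAST-ITERATE CONVERGENCE OF ANCHORED POLICY GRADIENT AGAINST MULTIPLIERS AND ADVERSARIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Policies trained against Lagrange multipliers or learned adversaries tend to cycle. A recent remedy pulls the policy toward a moving average of its own past and leaves the other side unchanged. We prove when this works. In every finite zero-sum Markov game and constrained MDP with a full-support start, projected policy gradient with equal constant step sizes converges linearly to an exact saddle point once one player adds a sufficiently slow anchor. For teams and neural policies no fixed averaging rate works on all problems, and we introduce a cubic anchor, whose rate is proportional to the squared distance between policy and copy. Training then has a global Lyapunov function and the policy converges to a single point. The stable sets of stationary policies are exactly those made of local optima of the penalized worst-case problem. No strong duality, uniqueness or strict complementarity is assumed. The square in the rate is necessary. Multipliers of coupled costs must also be shared: with per-agent multipliers, a three-agent game is unstable under every choice of hyperparameters.

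## 1 INTRODUCTION

Picture a robot that learns to move quickly while a multiplier raises the price of energy and an adversary searches for its worst disturbance. Each of the three follows its own gradient. The robot overspends, the price climbs, the robot slows down, and the price falls again. An average over this cycle may be a good policy, but the policy that gets deployed is the last one.

Anonymous (2027) report that an *anchor*, a pull toward an exponential moving average of the policy, repairs such training on two multi-agent tasks. The anchor acts on one side only. They prove stability for the scalar game $f(x,y)=xy$ and leave the mechanism conjectural beyond it. They also find that the copy must be slow enough, and that attacks aimed at a cost break the budgets.

This paper analyzes one-sided anchoring in the nonconvex games that policy gradient plays. We ask three questions. Can one anchored player bring an unmodified opponent to equilibrium? Does this survive teams, neural policies and worst-case budgets, where the Lagrangian has a duality gap? Which features of the rule are forced?

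We make four contributions. (1) A fixed-rate anchor gives global linear convergence of both players in zero-sum Markov games and constrained MDPs. (2) A cubic anchor makes an arbitrary smooth definable policy class converge against multipliers and tabular adversaries, with no schedule or target accuracy. (3) The stable stationary sets of that rule are the locally optimal ones, with no nondegeneracy assumption. With one adversary per budget, the limit meets each worst-case budget unless that budget's multiplier reaches its ceiling. (4) Three counterexamples show that the square in the rate is needed, that no fixed linear stabilizer can replace it, and that per-agent multipliers can defeat every setting of the anchor.

## 2 Related Work

Min–max optimization provides the form of our potential. The literature on Markov games provides the guarantees to compare against. A third line asks which points training selects.

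Pulls toward a trailing reference appear in Dahl (2002), Perolat et al. (2021) and Sokota et al. (2023), and for constrained MDPs in occupancy coordinates in Zheng et al. (2022). Savcı (2026) proves local convergence for a running-average reference combined with optimism. The closest work is the smoothed gradient descent–ascent of Zhang et al. (2020), an alternating version of our fixed-rate update. **Our potential and the architecture of Lemma 2 are adapted from theirs.** For a concave opponent they tie the rate to the target accuracy, and for finite maxima they use strict complementarity. Yang et al. (2022) and Li et al. (2025) assume a Łojasiewicz inequality for the opponent with exponent below one, whereas policy gradient supplies a uniform one only with exponent one. Li et al. (2026) improve the concave case by perturbing the opponent as well. We claim no better worst-case rate for that case. The new ingredients here are the state-dependent rate, its consequences, and the bound of Lemma 3.

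In zero-sum Markov games, Daskalakis et al. (2020) bound the average performance of the slower of two independent policy-gradient players and raise the question of last-iterate convergence at constant step sizes. Wei et al. (2021) obtain a sublinear rate with optimism and a slow critic on both sides. Zeng et al. (2022) and Cen et al. (2023) regularize both players. Song et al. (2023) reach an exact equilibrium linearly by having both players switch between two algorithms on a common schedule. For constrained MDPs, Ding et al. (2023) prove a linear rate under optimism and a uniqueness assumption, and Lu et al. (2026) analyze an augmented Lagrangian with inner loops. We know of no earlier linear rate in Markov games where one side runs plain policy gradient. Abe et al. (2025) exploit sharpness for one-sided perturbation of bilinear games. For teams, Alatur et al. (2024) show that strong duality fails, and Jordan et al. (2024) and Kalogiannis et al. (2024) use nested loops.

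Many min–max methods have spurious limit cycles (Hsieh et al., 2021). Jin et al. (2020) relate the stable points of two-timescale training to local minimax points when the opponent's Hessian is invertible, but that Hessian is zero for a Lagrangian. Chae et al. (2023) ask for a first-order method that converges only to local minimax optima. Theorem 1(c) gives the stability form of this property for our class of opponents.

## 3 Preliminaries

**The game.** The policy side picks $x\in X$ to minimize $f(x,y)$, and the opponent picks $y\in Y$ to maximize it. Both sets are compact and convex with diameter at most $D$. The gradient $\nabla f$ is $L$-Lipschitz on a convex neighborhood of $X\times Y$, and $|\nabla f|\le G$ on $X\times Y$. Norms are Euclidean. Write
$$\Phi(x)=\max_{y\in Y} f(x,y),\qquad \underline\Phi(y)=\min_{x\in X} f(x,y),\qquad \operatorname{gap}(x,y)=\Phi(x)-\underline\Phi(y).$$
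With $N$ the normal cone, the residuals are
$$r_x(x,y)=\operatorname{dist}(-\nabla_xf,N_X(x)),\qquad r_y(x,y)=\operatorname{dist}(\nabla_yf,N_Y(y)).$$
A pair is *stationary* if both vanish. Its first component is then a *stationary policy*.

**Gradient domination.** We always assume the first of the following conditions, and sometimes the second. Each is required for all $x,x'\in X$ and $y,y'\in Y$:
$$f(x,y')-f(x,y)\le K\,r_y(x,y)\,|y'-y|,\tag{Dy}$$
$$f(x,y)-f(x',y)\le K\,r_x(x,y)\,|x'-x|.\tag{Dx}$$
Multipliers satisfy (Dy) with $K=1$. A tabular policy or adversary satisfies the corresponding condition with $K_0=1/((1-\gamma)\rho_{\min})$ (Lemma 4). Here $\gamma$ is the discount and $\rho_{\min}$ is the least initial-state probability, assumed positive.

**Sharpness and definability.** Under both conditions the game has a value $V^*$ and optimal sets $X^*=\arg\min\Phi$ and $Y^*=\arg\max\underline\Phi$. It is *$\sigma$-sharp*, for $\sigma\in(0,1]$, if
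$$\Phi(x)-V^*\ge\sigma\operatorname{dist}(x,X^*),\qquad V^*-\underline\Phi(y)\ge\sigma\operatorname{dist}(y,Y^*).$$
A game is *definable* if $f,X,Y$ are definable in one o-minimal structure. This covers finite Markov games with tabular policies, and with analytic networks whose weights lie in a box.

## 4 Methodology: One-Sided Anchoring for Nonconvex Games

### 4.1 The update

The policy side keeps a copy $z$. From any $(x_0,y_0,z_0)\in X\times Y\times X$,
$$\begin{aligned}
x_{k+1}&=\Pi_X\big(x_k-\eta[\nabla_xf(x_k,y_k)+\zeta(x_k-z_k)]\big),\\
y_{k+1}&=\Pi_Y\big(y_k+\alpha\nabla_yf(x_k,y_k)\big),\\
z_{k+1}&=z_k+\tau_k(x_{k+1}-z_k).
\end{aligned}\tag{1}$$
The two sides move simultaneously, and the opponent runs plain projected gradient ascent. The positive parameters satisfy
$$\zeta\ge10L,\qquad \eta\le\frac1{\zeta+L},\qquad \alpha\le\frac{\eta(\zeta-L)}{2L},\tag{2}$$
which allows $\alpha=\eta$. The *fixed-rate anchor* has $\tau_k=\tau$. The *cubic anchor* has
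$$\tau_k=\beta\,|x_{k+1}-z_k|^2.\tag{3}$$
Throughout, $\kappa$ and $C$ denote small and large positive constants that depend only on $L,G,D,K,\zeta,\eta,\alpha$. Gradients are exact unless stated otherwise.

### 4.2 What training converges to

The first theorem places no convexity or domination condition on the policy side.

**Theorem 1 (cubic anchor).** *Assume (Dy) and (2), and use (3) with $0<\beta\le\kappa$.*

*(a) We have $\sum_{k\ge1}\big(r_x(x_k,y_k)^4+r_y(x_k,y_k)^2\big)\le C/\beta$ and $x_k-z_k\to0$. Every limit point of $(x_k,y_k)$ is stationary.*

*If the game is definable, then also:*

*(b) The policy $x_k$ converges to a single point.*

*(c) The stationary policies form finitely many connected components. For a component $S$, let $E(S)=\{(x,y,x):x\in S,\ (x,y)\text{ stationary}\}$. This set is asymptotically stable if every point of $S$ is a local minimizer of $\Phi$. Otherwise it is Lyapunov unstable.*

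In particular every strict local minimizer of $\Phi$ attracts, even one that is not a local saddle point of $f$.

**Theorem 2 (rates).** *Assume (Dx), (Dy) and (2).*

*(a) The cubic anchor of Theorem 1 gives $\operatorname{gap}(x_k,y_k)\le C(\beta k)^{-1/6}$ for all $k\ge1$.*

*(b) Let the game be $\sigma$-sharp, and use a fixed rate $0<\tau\le\kappa\sigma^2$. If each gradient in (1) has an error of norm at most $\varepsilon$, then*
$$\operatorname{gap}(x_k,y_k)^2\le C(1+\kappa\sigma\tau)^{-k}+\frac{C\varepsilon^2}{\sigma\tau}.$$
*For $\varepsilon=0$, the pair $(x_k,y_k)$ converges geometrically to a single saddle point.*

### 4.3 Markov games and budgets

**Corollary 1 (linear convergence).** *Under direct parameterization, the following games satisfy (Dx) and (Dy) and are sharp:*

- *every finite discounted two-player zero-sum Markov game;*
- *every finite $(s,a)$-rectangular robust MDP whose uncertainty cells are polytopes;*
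- *the Lagrangian of every finite constrained MDP, with multipliers in $[0,\bar\lambda]^J$.*

*Theorem 2(b) therefore applies to each. In the last case, suppose that $|R|\le\bar R$, that Slater's condition holds with margin $\xi$, and that $\bar\lambda>2\bar R/((1-\gamma)\xi)$. Then the limit policy is feasible and optimal.*

Now take a finite robust constrained Markov game (Chang et al., 2026) with a common reward. List the costs of all agents as $j=1,\dots,J$, with budgets $c_j$. Let $x$ parameterize the agents' stationary policies in a $C^2$ definable way. Let the uncertainty set $\mathcal P$ be $(s,\mathbf a)$-rectangular with compact, convex, definable cells. Write $V_R(x,P)$ and $V_j(x,P)$ for the values under a kernel $P$, and put $\bar V=\min_PV_R$ and $\bar\Lambda_j=\max_PV_j$.

The surrogate of Anonymous (2027) uses one adversary for reward and costs together. We give each term its own, so that $y=(\lambda,P_0,\dots,P_J)$ and
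$$f(x,y)=-V_R(x,P_0)+\sum_j\lambda_j\big(V_j(x,P_j)-c_j\big),\qquad\lambda\in[\underline\lambda,\bar\lambda]^J.\tag{4}$$
The floor $\underline\lambda$ is any positive number, and may be zero when $\mathcal P$ is a single kernel. Then
$$\Phi=-\bar V+\underline\lambda\sum_j(\bar\Lambda_j-c_j)+(\bar\lambda-\underline\lambda)\sum_j(\bar\Lambda_j-c_j)_+ .$$
Apart from the floor term, this is the $\ell_1$ penalty function of the true worst-case problem. To rule out the ceiling we use a Slater-type condition.

**(S)** There is $\xi>0$ with the following property. For every $x$ and every probability vector $w$ supported on $\{j:\bar\Lambda_j(x)\ge c_j\}$, some agent can lower $\sum_jw_j\bar\Lambda_j$ by at least $\xi$ on its own.

**Corollary 2 (teams).** *Theorem 1 applies to (4). Let $x_\infty$ be the limit policy.*

*(i) For each $j$, either $\bar\Lambda_j(x_\infty)\le c_j$ or the $j$-th multiplier tends to $\bar\lambda$.*

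*(ii) Let the policies be tabular, let (S) hold, and let $J=1$ or $\mathcal P$ be a single kernel. Let $G_0$ bound $|\nabla_xV_R|$ and every $|\nabla_xV_j|$. If $\bar\lambda-\underline\lambda>K_0G_0(1+J\underline\lambda)\operatorname{diam}(X)/\xi$, then $x_\infty$ meets every worst-case budget.*

*(iii) Let the policies be tabular, $\mathcal P$ a single kernel, $\underline\lambda=0$ and $x_\infty$ feasible. Then $x_\infty$ is an exact constrained Nash equilibrium: no agent gains from a deviation that keeps all budgets.*

Table 1: A slow fixed rate suffices for one tabular learner, while teams need a state-dependent rate and shared multipliers.

| system | rule | outcome |
|---|---|---|
| zero-sum Markov game, constrained MDP | small fixed rate | linear convergence (Cor. 1) |
| team, smooth definable policies, worst-case budgets | cubic anchor | the policy converges (Cor. 2) |
| smooth games with a linear opponent | rate above quadratic order | fails on some game (Thm. 3) |
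| two agents, two actions | any fixed linear stabilizer | fails on some game (Thm. 4) |
| three agents, per-agent multipliers | any anchor setting | unstable on one fixed game (Thm. 5) |

## 5 Limits

### 5.1 The square cannot be weakened

**Theorem 3.** *Fix parameters satisfying (2) with $L=2$. Let $\tau_k=T(|x_{k+1}-z_k|)$, where $T$ takes values in $[0,1]$ and $T(v)/v^2\to\infty$ as $v\downarrow0$. There is a definable game on $[-1,1]^2$ with $L=G=2$, linear in $y$, on which some run of (1) has a nonstationary limit point.*

A single value of $\beta$ makes the cubic anchor converge on all such games. Among power laws $T(v)=\beta v^p$, the exponent $2$ is thus the smallest that always works.

### 5.2 No fixed linear stabilizer handles all teams

Call a rule a *linear stabilizer* if, away from the boundary, it has the form
$$A_1(\mathsf s)\,x=-B_1(\mathsf s)\,\nabla_xf,\qquad A_2(\mathsf s)\,\lambda=B_2(\mathsf s)\,\nabla_\lambda f.$$
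Here $\mathsf s$ is the forward time shift, and the real polynomials satisfy $A_i(1)=0$ and $A_i'(1)B_i(1)>0$. The class contains momentum, optimism, linear PID control of the multipliers, and fixed-rate anchors on either side.

**Theorem 4.** *For every linear stabilizer there is a one-state game with two agents, two actions each, a common reward and two budgets, whose unique KKT point is linearly unstable. These games have uniformly bounded payoffs and satisfy (S) with $\xi=1/2$.*

By Corollary 2, one setting of the cubic anchor reaches the optimal policy in all of them.

### 5.3 Coupled costs need shared multipliers

In (4) each agent pays for its effect on every budget. Under the *per-agent rule* of Anonymous (2027), agent $i$ differentiates only the reward and its own weighted costs.

**Theorem 5.** *There is a one-state game with three agents, two actions each and a common reward, with the following properties. Every agent has a strictly feasible response to every profile, and the constrained equilibrium is unique. Under the per-agent rule this equilibrium is linearly unstable for all $\eta,\alpha>0$ and $\zeta\ge0$, for every fixed rate $\tau\in[0,1]$, and for the cubic anchor.*

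## 6 Conclusion

A slow copy held by one side is enough to end the cycling of policy gradient against multipliers and tabular adversaries. A fixed rate gives linear convergence in zero-sum Markov games and constrained MDPs. A rate quadratic in the displacement extends convergence to teams and neural policies.

The guarantees have limits. For teams, optimality is local, and we prove instability of the other stationary sets rather than their almost-sure avoidance. The constant $\sigma$ depends on the game. A neural adversary need not satisfy (Dy). Our pull acts on parameters and our multipliers read the cost of the policy being trained, so the action-space pull and deterministic dual signal of Anonymous (2027) are not covered. For practice, the results suggest slowing the copy as it catches up, training one adversary per budget, and showing every agent the multipliers of the costs it affects.

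## Reproducibility statement

The paper has no experiments. Appendices A and B contain all proofs.

## REFERENCES

K. Abe, M. Sakamoto, K. Ariu, and A. Iwasaki. Asymmetric perturbation in solving bilinear saddle-point optimization. Preprint, 2025.

A. Agarwal, S. Kakade, J. Lee, and G. Mahajan. On the theory of policy gradient methods. *JMLR*, 2021.

P. Alatur, G. Ramponi, N. He, and A. Krause. Provably learning Nash policies in constrained Markov potential games. *AAMAS*, 2024.

Anonymous. An anchored policy regularizer for deep constrained multi-agent reinforcement learning under tight cost budgets. Submitted to *ICLR*, 2027.

J. Bolte, A. Daniilidis, A. Lewis, and M. Shiota. Clarke subgradients of stratifiable functions. *SIAM J. Optim.*, 2007.

J. Bolte, S. Sabach, and M. Teboulle. Proximal alternating linearized minimization for nonconvex and nonsmooth problems. *Math. Program.*, 2014.

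S. Cen, Y. Chi, S. Du, and L. Xiao. Faster last-iterate convergence of policy optimization in zero-sum Markov games. *ICLR*, 2023.

J. Chae, K. Kim, and D. Kim. Open problem: Is there a first-order method that only converges to local minimax optima? *COLT*, 2023.

N. Chang, C. Xu, Z. Jia, Y. Wang, and S. He. Robust constrained Markov games. *UAI*, 2026.

F. Dahl. The lagging anchor algorithm. *Machine Learning*, 2002.

C. Daskalakis, D. Foster, and N. Golowich. Independent policy gradient methods for competitive reinforcement learning. *NeurIPS*, 2020.

D. Ding, C.-Y. Wei, K. Zhang, and A. Ribeiro. Last-iterate convergent policy gradient primal-dual methods for constrained MDPs. *NeurIPS*, 2023.

A. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 1952.

Y.-P. Hsieh, P. Mertikopoulos, and V. Cevher. The limits of min-max optimization algorithms. *ICML*, 2021.

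C. Jin, P. Netrapalli, and M. Jordan. What is local optimality in nonconvex-nonconcave minimax optimization? *ICML*, 2020.

J. Jordan. Three problems in learning mixed-strategy Nash equilibria. *Games Econ. Behav.*, 1993.

P. Jordan, A. Barakat, and N. He. Independent learning in constrained Markov potential games. *AISTATS*, 2024.

F. Kalogiannis, J. Yan, and I. Panageas. Learning equilibria in adversarial team Markov games. *NeurIPS*, 2024.

J. Li, M. Nagarajan, S. Pan, and N. Zhang. Smoothing meets perturbation: Unified and tight analysis for nonconvex-concave minimax optimization. Preprint, 2026.

J. Li, L. Zhu, and A. M.-C. So. Nonsmooth nonconvex-nonconcave minimax optimization: Primal-dual balancing and iteration complexity analysis. *Math. Program.*, 2025.

M. Lu, M. Q. Lin, M. Chen, and S. Vaswani. Augmented Lagrangian method for last-iterate convergence for constrained MDPs. arXiv:2605.11694, 2026.

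J. Perolat et al. From Poincaré recurrence to convergence in imperfect information games. *ICML*, 2021.

C. Savcı. GARIP: A running-average moving reference for last-iterate self-play in two-player zero-sum games. arXiv:2606.22688, 2026.

S. Sokota et al. A unified approach to reinforcement learning, quantal response equilibria, and two-player zero-sum games. *ICLR*, 2023.

Z. Song, J. Lee, and Z. Yang. Can we find Nash equilibria at a linear rate in Markov games? *ICLR*, 2023.

S. Toonsi and J. Shamma. Higher-order uncoupled dynamics do not lead to Nash equilibrium, except when they do. *NeurIPS*, 2023.

C.-Y. Wei, C.-W. Lee, M. Zhang, and H. Luo. Last-iterate convergence of decentralized optimistic gradient descent/ascent in infinite-horizon competitive Markov games. *COLT*, 2021.

J. Yang, A. Orvieto, A. Lucchi, and N. He. Faster single-loop algorithms for minimax optimization without strong concavity. *AISTATS*, 2022.

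S. Zeng, T. Doan, and J. Romberg. Regularized gradient descent ascent for two-player zero-sum Markov games. *NeurIPS*, 2022.

J. Zhang, P. Xiao, R. Sun, and Z.-Q. Luo. A single-loop smoothed gradient descent-ascent algorithm for nonconvex-concave min-max problems. *NeurIPS*, 2020.

T. Zheng, P. You, and E. Mallada. Constrained reinforcement learning via dissipative saddle flow dynamics. *Asilomar*, 2022.

## A PROOFS: WHY ONE SLOW COPY SUFFICES

**Setting and notation.** Put $m=\zeta-L\ge9L$ and $\theta=\eta m\in(0,1)$, so that $\alpha L\le\theta/2$. Define
$$\psi(y,z)=\min_{x\in X}\Big\{f(x,y)+\tfrac\zeta2|x-z|^2\Big\},\qquad e(z)=\min_{x\in X}\Big\{\Phi(x)+\tfrac\zeta2|x-z|^2\Big\},$$
with minimizers $\hat x(y,z)$ and $p(z)$. Both objectives are $m$-strongly convex. Hence $p$ is $(\zeta/m)$-Lipschitz, and
$$|\hat x(y,z)-\hat x(y',z')|\le\big(L|y-y'|+\zeta|z-z'|\big)/m.\tag{5}$$
By Danskin's theorem $\psi$ and $e$ are $C^1$, with
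$$\nabla_y\psi=\nabla_yf(\hat x,y),\qquad\nabla_z\psi=\zeta(z-\hat x),\qquad\nabla e=\zeta(z-p).$$

### A.1 THE POTENTIAL

**Lemma 1.** *With $\hat x=\hat x(y,z)$,*
$$\tfrac m2|\hat x-p(z)|^2\le e(z)-\psi(y,z)\le KD\,r_y(\hat x,y).$$
*Consequently $\max_y\psi(y,z)=e(z)$.*

*Proof.* Strong convexity gives $e(z)\ge f(p,y)+\frac\zeta2|p-z|^2\ge\psi(y,z)+\frac m2|p-\hat x|^2$. Using $\hat x$ as a candidate for $e(z)$ gives $e-\psi\le\Phi(\hat x)-f(\hat x,y)$, which (Dy) bounds. At a maximizer $y$ of $\psi(\cdot,z)$, the formula for $\nabla_y\psi$ gives $r_y(\hat x,y)=0$. □

The potential is
$$\Psi(x,y,z)=e(z)+\big[e(z)-\psi(y,z)\big]+m\,|x-\hat x(y,z)|^2.$$
By Lemma 1, $\min_{x,y}\Psi(x,y,z)=e(z)$, and $0\le\Psi-\min\Phi\le C$ on $X\times Y\times X$.

Allow errors of norm at most $\varepsilon_k$ in the two gradients at step $k$. Write $\Psi_k=\Psi(x_k,y_k,z_k)$, $\hat x_k=\hat x(y_k,z_k)$ and $\tilde x_k=\hat x(y_{k+1},z_k)$, and set
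$$d_k=|x_k-\hat x_k|,\quad w_k=|y_{k+1}-y_k|,\quad s_k=d_k+w_k+\varepsilon_k,$$
$$v_k=|x_{k+1}-z_k|,\quad g_k=e(z_k)-\psi(y_{k+1},z_k).$$

**Lemma 2 (one step).** *If $0\le\tau_k\le\kappa$, then $r_y(\tilde x_k,y_{k+1})\le Cs_k$, $g_k\le Cs_k$, and*
$$\Psi_{k+1}\le\Psi_k-\kappa\,(s_k^2+\tau_kv_k^2)+C\tau_kv_k\sqrt{g_k}+C\varepsilon_k^2.\tag{6}$$

*Proof.* We drop the index $k$ from scalars.

*The policy.* For fixed $(y_k,z_k)$, the exact policy update fixes $\hat x_k$ and has Lipschitz constant $1-\eta\zeta+\eta L=1-\theta$. Hence $|x_{k+1}-\hat x_k|\le(1-\theta)d+\eta\varepsilon$. By (5),
$$|x_{k+1}-\tilde x_k|\le Cs,\qquad d_{k+1}\le(1-\theta)d+\frac{Lw+\zeta\tau v+\theta\varepsilon}{m}\le C(s+\tau v).\tag{7}$$
Convexity of the square gives
$$md_{k+1}^2-md^2\le-\theta md^2+\frac{3L^2}{\theta m}w^2+C(\tau^2v^2+\varepsilon^2).\tag{8}$$

*The opponent.* The projection inequality gives $\langle\nabla_yf(x_k,y_k),y_{k+1}-y_k\rangle\ge w^2/\alpha-\varepsilon w$. By (5), $|\tilde x_k-x_k|\le d+w/9$. Therefore
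$$\psi(y_{k+1},z_k)-\psi(y_k,z_k)\ge f(\tilde x_k,y_{k+1})-f(\tilde x_k,y_k)\ge\Big(\frac1\alpha-L\Big)w^2-Ldw-\varepsilon w.\tag{9}$$
We use the bounds
$$Ldw\le\frac{\theta m}4d^2+\frac{L^2}{\theta m}w^2,\quad \varepsilon w\le\frac{w^2}{36\alpha}+9\alpha\varepsilon^2,\quad L\le\frac1{2\alpha},\quad\frac{L^2}{\theta m}\le\frac1{18\alpha}.$$
Subtracting (9) from (8) shows that these two terms together change $\Psi$ by at most
$$-\frac{w^2}{4\alpha}-\frac{3\theta m}4d^2+C(\tau^2v^2+\varepsilon^2)\le-\kappa s^2+C(\tau^2v^2+\varepsilon^2).\tag{10}$$

The optimality condition of the projection places $\nabla_yf(x_k,y_k)$ within $w/\alpha+\varepsilon$ of $N_Y(y_{k+1})$. Thus $r_y(\tilde x_k,y_{k+1})\le Cs$. Lemma 1 and (7) then give
$$g\le Cs,\qquad|x_{k+1}-p(z_k)|\le C(s+\sqrt g).\tag{11}$$

*The copy.* Let $h=z_{k+1}-z_k=\tau(x_{k+1}-z_k)$ and $p=p(z_k)$. Use $p$ as a candidate for $e(z_{k+1})$, and $\hat x_{k+1}$ as a candidate for $\psi(y_{k+1},z_k)$:
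$$e(z_{k+1})-e(z_k)\le\zeta\langle z_k-p,h\rangle+\tfrac\zeta2|h|^2,$$
$$\psi(y_{k+1},z_{k+1})-\psi(y_{k+1},z_k)\ge\zeta\langle z_k-\hat x_{k+1},h\rangle+\tfrac\zeta2|h|^2.$$
So moving the copy changes $2e-\psi$ by at most $\zeta\langle z_k-2p+\hat x_{k+1},h\rangle+\frac\zeta2|h|^2$. Decompose
$$z_k-2p+\hat x_{k+1}=(z_k-x_{k+1})+2(x_{k+1}-p)+(\hat x_{k+1}-x_{k+1}).$$
By (7) and (11), the change is at most
$$-\zeta\tau v^2+C\tau v\,(s+\tau v+\sqrt g).\tag{12}$$

Add (10) and (12), and bound $C\tau vs$ by $\frac\kappa2s^2+C\tau^2v^2$. For small $\tau$, the terms $C\tau^2v^2$ are absorbed by $\frac\zeta2\tau v^2$. This proves (6). □

### A.2 PROOF OF THEOREM 1

*(a)* For small $\beta$ we have $\tau_k\le\beta D^2\le\kappa$, so Lemma 2 applies. Its positive term is at most $C\beta v_k^3\sqrt{s_k}$. For every $t>0$,
$$v^3\sqrt s\le t\,v^4+t^{-3}s^2,$$
as one sees by comparing $\sqrt s$ with $tv$. Choose $t$ with $Ct\le\kappa/2$, and then $\beta\le1$ with $C\beta t^{-3}\le\kappa/2$. After renaming $\kappa$,
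$$\Psi_{k+1}\le\Psi_k-\kappa\beta\,u_k^4,\qquad u_k:=(s_k^2+v_k^4)^{1/4}.\tag{13}$$
Hence $\sum_ku_k^4\le C/\beta$. Since $|x_{k+1}-x_k|\le2d_k$, we get $x_k-z_k\to0$. The optimality conditions of the projections give
$$r_x(x_{k+1},y_{k+1})\le C(s_k+v_k),\qquad r_y(x_{k+1},y_{k+1})\le Cs_k.$$
As $s_k$ is bounded, the stated sum follows. Limit points are stationary because normal cones have closed graphs.

*(b)* We use the uniform Kurdyka–Łojasiewicz inequality (Bolte et al., 2007; 2014, Lemma 6). Let $F$ be proper, lower semicontinuous and definable, and equal to a constant $F_\infty$ on a compact set $\Omega$. Then there are $\epsilon>0$ and a continuous concave $\chi$ on $[0,\epsilon)$, with $\chi(0)=0$ and $\chi'>0$, such that
$$\chi'(F(\omega)-F_\infty)\operatorname{dist}(0,\partial F(\omega))\ge1$$
whenever $\operatorname{dist}(\omega,\Omega)<\epsilon$ and $0<F(\omega)-F_\infty<\epsilon$.

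If some $u_k=0$, the state is fixed from then on. Otherwise $\Psi_k$ decreases strictly to a limit $\Psi_\infty$. Treat $d$ as a free real variable, and put
$$F(y,z,d)=2e(z)-\psi(y,z)+md^2$$
for $y\in Y$, with $F=+\infty$ elsewhere. This function is definable, and $F(y_k,z_k,d_k)=\Psi_k$. It equals $\Psi_\infty$ on the compact set of limit points of that sequence. The gradient formulas give
$$\operatorname{dist}\big(0,\partial F(y_{k+1},z_{k+1},d_{k+1})\big)\le r_y(\hat x_{k+1},y_{k+1})+2\zeta|z_{k+1}-p(z_{k+1})|+\zeta|z_{k+1}-\hat x_{k+1}|+2md_{k+1}.$$
By Lemma 2, (5), (7), (11) and the Lipschitz bound on $p$, this is at most $C(v_k+s_k+\sqrt{s_k})\le Cu_k$. Concavity of $\chi$ and (13) now give, for large $k$,
$$\chi(\Psi_k-\Psi_\infty)-\chi(\Psi_{k+1}-\Psi_\infty)\ge\kappa\beta\,u_k^4/u_{k-1}.$$
So $\sum_ku_k^4/u_{k-1}<\infty$. The weighted AM–GM inequality gives
$$u_k^3\le\tfrac34\,u_k^4/u_{k-1}+\tfrac14\,u_{k-1}^3,$$
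and therefore $\sum_ku_k^3<\infty$. Since $|z_{k+1}-z_k|=\beta v_k^3\le u_k^3$, the copy converges. By (a), so does $x_k$.

*(c)* We first show that
$$(z,y)\text{ is stationary}\iff p(z)=z\ \text{ and }\ \psi(y,z)=e(z).\tag{14}$$
If $(z,y)$ is stationary, then $\hat x(y,z)=z$ by strong convexity, and Lemma 1 gives the right side. Conversely, the right side and Lemma 1 give $\hat x(y,z)=z$, so $r_x=0$. They also give $f(z,y)=\psi(y,z)=e(z)=\Phi(z)$, so $r_y=0$.

Since $\max_y\psi=e$, the stationary policies are exactly the zeros of $\nabla e$. This compact definable set has finitely many components, each compact and connected by piecewise $C^1$ paths. Thus $e=\Phi$ is a constant $e_S$ on a component $S$. By (14),
$$E(S)=\{(x,y,z):z\in S,\ \Psi(x,y,z)=e_S\}.$$
This set is nonempty and compact, and the update fixes each of its points.

Suppose every point of $S$ is a local minimizer of $\Phi$. Then $\Phi\ge e_S$ near $S$. Since $p$ is continuous and fixes $S$, we have $e(z)\ge\Phi(p(z))\ge e_S$ on an open neighborhood $U$ of $S$, which we take to contain no other stationary policy. Equality at $z\in U$ forces $\nabla e(z)=0$, hence $z\in S$. So $\Psi\ge e_S$ on $\{z\in U\}$, with equality exactly on $E(S)$. The update is continuous and does not increase $\Psi$, so $E(S)$ is Lyapunov stable. By (a), nearby runs have all their limit points in $E(S)$.

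Suppose instead that $x^\circ\in S$ is not a local minimizer. There are $z^n\to x^\circ$ in $X$ with $e(z^n)\le\Phi(z^n)<e_S$. Choose $(x^n,y^n)$ with $\Psi(x^n,y^n,z^n)=e(z^n)$. By continuity and compactness, these states approach $E(S)$. A run started from one of them keeps $\Psi\le e(z^n)<e_S$, so its policy converges to another component. The other components lie at a positive distance from $S$, so $E(S)$ is unstable. □

### A.3 PROOF OF THEOREM 2

A minimizer of $\Phi$ is fixed by $p$, so a stationary pair exists by (14). Under (Dx) and (Dy) it is a saddle point. Hence $f(x^*,y)\le V^*\le f(x,y^*)$ for all $x^*\in X^*$ and $y^*\in Y^*$.

Lemma 1 bounds $e-\psi$ by one small quantity. Sharpness improves this to a product of two, which is what permits a fixed rate.

**Lemma 3.** *For $y\in Y$ and $z\in X$, let $x=\hat x(y,z)$, $\delta=|x-z|$, $r=r_y(x,y)$ and $a=\operatorname{dist}(x,X^*)$. Then*
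$$\psi(y,z)-V^*\le K\zeta\delta a+\tfrac\zeta2\delta^2.$$
*If the game is $\sigma$-sharp, then also*
$$a\le\frac{C(r+\delta)}\sigma,\qquad e(z)-\psi(y,z)\le C\Big(\frac{r\delta}\sigma+\frac{r^2}{\sigma^2}\Big).$$

*Proof.* Optimality of $x$ gives $r_x(x,y)\le\zeta\delta$. Let $b=\operatorname{dist}(y,Y^*)$. Apply (Dx) and (Dy) with the nearest optimal points:
$$-Krb\le f(x,y)-V^*\le K\zeta\delta a.\tag{15}$$
This proves the first claim. Under sharpness,
$$\sigma(a+b)\le\operatorname{gap}(x,y)\le KD(r+\zeta\delta),\tag{16}$$
which proves the second.

If $\delta>\sigma/(2K\zeta)$, Lemma 1 gives $e-\psi\le KDr\le Cr\delta/\sigma$. Otherwise (Dy) and (15) give
$$\sigma a\le\Phi(x)-V^*\le KDr+K\zeta\delta a\le KDr+\sigma a/2,$$
so $a\le2KDr/\sigma$. The point of $X^*$ nearest to $x$ shows that $e(z)\le V^*+\frac\zeta2(\delta+a)^2$. By (15), $\psi(y,z)\ge V^*-Krb+\frac\zeta2\delta^2$. Hence
$$e(z)-\psi(y,z)\le Krb+\zeta a\delta+\tfrac\zeta2a^2.$$
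Insert $a\le2KDr/\sigma$ and the bound on $b$ from (16). □

Let $\Delta_k=\Psi_k-V^*$. We relate it first to the gap and then to the step quantities.

The three terms $e-V^*$, $e-\psi$ and $md_k^2$ are nonnegative and sum to $\Delta_k$. With $p=p(z_k)$, it follows that $\Phi(p)-V^*\le\Delta_k$, and that $x_k,\hat x_k,p,z_k$ lie within $C\sqrt{\Delta_k}$ of one another. As $\Phi$ is $G$-Lipschitz and $\Delta_k\le C$, we get $\Phi(x_k)\le V^*+C\sqrt{\Delta_k}$. By (Dx),
$$\underline\Phi(y_k)\ge\psi(y_k,z_k)-\tfrac\zeta2|\hat x_k-z_k|^2-KD\zeta|\hat x_k-z_k|\ge V^*-C\sqrt{\Delta_k}.$$
Therefore
$$\operatorname{gap}(x_k,y_k)^2\le C\Delta_k.\tag{17}$$

Next, (7) and (12) give $\Psi_{k+1}\le\psi(y_{k+1},z_k)+C(g_k+v_k^2+s_k^2)$. Apply Lemma 3 at $(y_{k+1},z_k)$, where $x=\tilde x_k$, $\delta\le v_k+Cs_k$ and $r\le Cs_k$:
$$\Delta_{k+1}\le C\big((v_k+s_k)\operatorname{dist}(\tilde x_k,X^*)+g_k+v_k^2+s_k^2\big).\tag{18}$$

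*(a)* By (18) and (11), $\Delta_{k+1}\le Cu_k$. Then (13) gives $\Delta_{k+1}(1+\kappa\beta\Delta_{k+1}^3)\le\Delta_k$. While $\Delta_{k+1}>0$, this and boundedness imply $\Delta_{k+1}^{-3}-\Delta_k^{-3}\ge\kappa\beta$ with a smaller $\kappa$. So $\Delta_k\le C(\beta k)^{-1/3}$, and (17) finishes the proof.

*(b)* Lemma 3 gives $g_k\le C(s_kv_k/\sigma+s_k^2/\sigma^2)$. Two applications of Young's inequality then bound the term $C\tau v_k\sqrt{g_k}$ in (6) by $\frac\kappa2\tau v_k^2+C\tau s_k^2/\sigma^2$. When $\tau/\sigma^2$ is small enough,
$$\Delta_{k+1}\le\Delta_k-\tfrac\kappa2(s_k^2+\tau v_k^2)+C\varepsilon^2.\tag{19}$$
By (18), Lemma 3 and $\tau\le\sigma$,
$$\Delta_{k+1}\le C\Big(\frac{v_k^2}\sigma+\frac{s_k^2}{\sigma^2}\Big)\le\frac C{\sigma\tau}(s_k^2+\tau v_k^2).$$
Hence $(1+\kappa\sigma\tau)\Delta_{k+1}\le\Delta_k+C\varepsilon^2$. Iterating and using (17) gives the stated bound. For $\varepsilon=0$, (19) shows that $s_k$ and $v_k$ decay geometrically, and so do the increments of $x_k,y_k,z_k$. Their limit has gap zero. □

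### A.4 PROOFS OF THE COROLLARIES

A *tabular player* picks $u_s$ from a compact convex set $U_s$ at each state $s$. With the other players fixed, the stage payoff and transition law at $s$ are affine functions of $u_s$. Policies and rectangular adversaries are both of this kind. The next lemma is the gradient domination argument of Agarwal et al. (2021), with the distance retained.

**Lemma 4.** *Any discounted value $V$ of a tabular player satisfies*
$$V(u')-V(u)\le K_0\operatorname{dist}(\nabla V(u),N_U(u))\,|u'-u|,\qquad U=\textstyle\prod_sU_s.$$

*Proof.* Let $o^u(s)\in[\rho_{\min},1/(1-\gamma)]$ be the discounted occupancy. Let $A_s$ be the one-step advantage of $u'_s$ under $u$. The performance difference and policy gradient identities read
$$V(u')-V(u)=\sum_so^{u'}(s)A_s,\qquad\langle\nabla_sV(u),u_s'-u_s\rangle=o^u(s)A_s.$$
The inner product is at most $\operatorname{dist}(\nabla_sV(u),N_{U_s}(u_s))\,|u_s'-u_s|$, and $0\le o^{u'}/o^u\le K_0$. Sum over $s$ and apply Cauchy–Schwarz. □

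*Proof of Corollary 1.* The values are rational functions with no pole on $X\times Y$, so $f$ is smooth. Lemma 4, applied to $V$ and $-V$, and linearity in $\lambda$ give (Dx) and (Dy).

For sharpness we use a consequence of Hoffman (1952): on a polytope, a maximum of finitely many affine functions exceeds its minimum by at least a positive constant times the distance to its set of minimizers.

In the first two cases we argue state by state, as in Wei et al. (2021). Let $W$ solve the Shapley equation. Let $h_s(x_s,y_s)$ be the stage loss plus $\gamma\,\mathbf E\,W(s')$ minus $W(s)$. This is a bi-affine game on polytopes with value zero, and
$$f(x,y)-V^*=\sum_so^{x,y}(s)\,h_s(x_s,y_s).$$
A policy that is optimal in every $h_s$ therefore lies in $X^*$. Choosing each $y_s$ as a best response in $h_s$ gives
$$\Phi(x)-V^*\ge\rho_{\min}\sum_s\max_{y_s}h_s(x_s,y_s).$$
Hoffman's bound at each state proves sharpness in $x$. The argument for $y$ is symmetric.

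In a constrained MDP, $f$ is bi-affine in $\lambda$ and the state–action occupancy measure $q$, which ranges over a polytope. Hoffman's bound gives sharpness in $\lambda$ and in $q$. The policy is a Lipschitz function of $q$ because $\rho_{\min}>0$, so sharpness in $x$ follows.

At a saddle point, $\lambda_j(V_j-c_j)\ge0$ for each $j$. Comparison with the Slater policy gives $\xi\sum_j\lambda_j\le2\bar R/(1-\gamma)$. No multiplier is then at the ceiling, so the policy is feasible with complementary slackness. It minimizes the Lagrangian, so it is optimal. □

*Proof of Corollary 2.* The game is smooth and definable. For (Dy), split $f(x,y')-f(x,y)$ as
$$\big[V_R(x,P_0)-V_R(x,P_0')\big]+\sum_j(\lambda_j'-\lambda_j)\big(V_j(x,P_j)-c_j\big)+\sum_j\lambda_j'\big[V_j(x,P_j')-V_j(x,P_j)\big].$$
The residual of $f$ in the block $P_j$ is $\lambda_j$ times that of $V_j$. Lemma 4 and Cauchy–Schwarz give (Dy) with $K=K_0\bar\lambda/\underline\lambda$. For a single kernel only the middle sum remains, and $K=1$.

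Let $y$ be any limit point of $y_k$. By Theorem 1 and (Dy), it maximizes $f(x_\infty,\cdot)$. So $V_j(x_\infty,P_j)=\bar\Lambda_j(x_\infty)$. Moreover $\lambda_j=\bar\lambda$ at each violated budget, and $\lambda_j=\underline\lambda$ at each slack one. This proves (i).

For (ii), suppose a budget is violated. Then $M=\sum_j(\lambda_j-\underline\lambda)\ge\bar\lambda-\underline\lambda$. Put $w_j=(\lambda_j-\underline\lambda)/M$ and $V_w=\sum_jw_jV_j(\cdot,P_j)$. In both cases of (ii), $V_w$ is a value under a single kernel. It equals $\sum_jw_j\bar\Lambda_j$ at $x_\infty$ and never exceeds it. By (S), one agent can lower $V_w$ by $\xi$, so Lemma 4 gives
$$\operatorname{dist}(-\nabla V_w(x_\infty),N_X(x_\infty))\ge\xi/(K_0\operatorname{diam}X).$$
Stationarity bounds the same distance by $G_0(1+J\underline\lambda)/M$. This contradicts the choice of $\bar\lambda$.

For (iii), feasibility and maximality of $\lambda$ give $f(x_\infty,\lambda)=-V_R(x_\infty)$. By Lemma 4 each agent's policy minimizes $f$ with the others fixed. Any feasible unilateral deviation $x'$ thus has $-V_R(x')\ge f(x',\lambda)\ge-V_R(x_\infty)$. □

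## B PROOFS: THE THREE COUNTEREXAMPLES

### B.1 PROOF OF THEOREM 3

The example is a relaxation oscillator. Let $h$ be even, with $h'(u)=-u$ on $[0,\frac12]$ and $h'(u)=u-1$ for $u\ge\frac12$. For $a\in(0,\frac12]$, put
$$f(x,y)=a^2h(x/a)+axy.$$
The bounds $L=G=2$ hold. If $x>0$, then $r_y=0$ forces $y=1$, and then $\partial_xf\ge a/2$, so $r_x>0$. The case $x<0$ is symmetric. Hence $(0,0)$ is the only stationary pair.

Write $x=au$ and $z=at$, and start from $u=t=1$, $y=0$. Without the projection on $X$, the update is
$$u^+=u-\eta\big(h'(u)+y+\zeta(u-t)\big),\quad y^+=\Pi_Y(y+\alpha a^2u),\quad t^+=t+\tau(u^+-t).$$
Because $\eta(1+\zeta)\le1$, the value $u^+$ is nondecreasing in $u$ and $t$. A step therefore preserves $\{u,t\ge b\}$ if $h'(b)+y\le0$, and preserves $\{u,t\le b\}$ if $h'(b)+y\ge0$. Taking $b=\pm2$ shows that $|u|,|t|\le2$ always, so the projection on $X$ is indeed inactive.

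Taking $b=\frac12$ shows that $Q_+=\{u,t\ge\frac12\}$ is preserved while $y\le\frac12$. In $Q_+$ the variable $y$ rises, so every visit to $Q_+$ is followed by a time with $y\ge\frac12$. The symmetric statement holds for $Q_-=-Q_+$.

We claim that, for small $a$, a run on which $y$ passes from at least $\frac12$ to below $\frac14$ visits $Q_-$ on the way. Take a minimal interval $I$ of steps making this passage. On $I$ we have $y\ge\frac14$, and the projection on $Y$ is inactive. Hence
$$\sum_Iu_k<0,\qquad|I|\ge1/(8\alpha a^2).$$

Consider the bounded energy $h(u)+uy+\frac\zeta2(u-t)^2$, and let $\nu=|u^+-t|\le4$. Updating $u$ lowers it by at least $(u^+-u)^2/(2\eta)$. Updating $t$ lowers it by at least $\zeta\tau\nu^2/2$. Updating $y$ raises it by at most $4\alpha a^2$. Also $\tau\ge M_aa^2\nu^2$, where
$$M_a=\inf_{0<v\le4a}T(v)/v^2\to\infty\quad\text{as }a\to0.$$
Summing over $I$,
$$\sum_I\big((u^+-u)^2+M_aa^2\nu^4\big)\le C+Ca^2|I|\le C'a^2|I|.$$
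So the average of $(u^+-u)^2+\nu^4$ over $I$ is $o(1)$ as $a\to0$, uniformly in $I$.

Since $u\ge-2$ and its average is negative, $u<\frac18$ on at least $1/17$ of $I$. At one of these times, $u^+-u$ and $\nu$ are both $o(1)$. Then $u-t=o(1)$ and $h'(u)=-y+o(1)\le-\frac14+o(1)$. But $h'\ge-\frac18$ on $[-1,\frac18]$. Hence $u<-1$, and $(u,t)\in Q_-$ for small $a$. This proves the claim.

The run starts in $Q_+$. By the claim and its mirror image, either $y$ eventually stays outside $(-\frac14,\frac14)$, or it alternates forever between $y\ge\frac12$ and $y\le-\frac12$. In both cases some limit point has $y\ne0$. □

### B.2 PROOF OF THEOREM 4

We shrink one mode of the game, in the spirit of the rescaling argument of Toonsi and Shamma (2023). Each agent has actions $\pm1$ with mean $x_i\in[-1,1]$. Put $u=x_1+x_2$ and $w=x_1-x_2$. For $a\in(0,\frac12]$, let the reward value be $u-\frac a2x_1x_2$. Let the two cost values be $4+u\pm aw$, each with budget $4$.

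If a weighted cost is at or over budget, then $(1+a')x_1+(1-a')x_2\ge0$ for some $|a'|\le a$. Some $x_i$ is therefore nonnegative, and moving it to $-1$ lowers the weighted cost by at least $\frac12$. This is (S).

With $n=\lambda_++\lambda_-$ and $\ell=\lambda_+-\lambda_-$,
$$\partial_1f=-1+\tfrac a2x_2+n+a\ell,\qquad\partial_2f=-1+\tfrac a2x_1+n-a\ell.$$
Suppose a KKT point has $w>0$. The second budget is slack, so $\ell=n$. Since $x_1>-1$ and $x_2<1$, we need $\partial_1f\le0\le\partial_2f$. The second inequality gives $n\ge1$. Then $\partial_1f-\partial_2f=2an-\frac a2w>0$, a contradiction. The case $w<0$ is symmetric.

So $w=0$. If $u<0$, both multipliers vanish and $\partial_if<0$ at $x_i<1$, which is again impossible. The only KKT point is $x=0$, $\lambda_\pm=\frac12$.

Near this point, the pair $(w,\ell)$ obeys the closed system
$$A_1w=-B_1\big(-\tfrac a2w+2a\ell\big),\qquad A_2\ell=2aB_2w.$$
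Its characteristic equation is $(A_1-\frac a2B_1)A_2+4a^2B_1B_2=0$. Evaluate at $1+as$, divide by $a^2B_1(1)B_2(1)$, and let $a\to0$. The limit, locally uniformly in $s$, is
$$\big(q_1s-\tfrac12\big)q_2s+4=0,\qquad q_i=A_i'(1)/B_i(1)>0.$$
Its roots have a positive sum, so one has positive real part. By Hurwitz's theorem, for small $a$ the characteristic equation has a root $1+as$ with $\operatorname{Re}s>0$. This root has modulus greater than one. □

### B.3 PROOF OF THEOREM 5

The coupling is cyclic, as in the game of Jordan (1993). Agent $i\in\mathbb Z/3$ plays action 1 with probability $x_i$. The reward value is $x_1+x_2+x_3$, and agent $i$'s constraint is $x_i+3x_{i+1}\le\frac72$.

The response $x_i=0$ always has slack at least $\frac12$. The constrained best response $\min\{1,\frac72-3x_{i+1}\}$ is nonincreasing, and so is its threefold composition. The equilibrium is therefore unique: $x_i=\frac78$, with $\lambda_i=1$.

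Take this multiplier interior to its box and linearize the per-agent rule. The cubic anchor linearizes to $\tau=0$. The cost matrix is circulant and has the eigenvalue $g=1+3e^{2\pi\mathrm i/3}$, whose real part is $-\frac12$. In this mode, a solution proportional to $(1+s)^k$ satisfies
$$sx=-\eta\lambda-\eta\zeta(x-z),\qquad s\lambda=\alpha gx,\qquad(s+\tau)z=\tau(1+s)x.$$
For $\operatorname{Re}s>0$, a nonzero solution exists when
$$H(s):=s^2+\eta\zeta(1-\tau)\frac{s^2}{s+\tau}=-\eta\alpha g.$$

The function $H$ is analytic on the closed right half-plane and tends to infinity with $s$. It maps the imaginary axis into $\{\operatorname{Re}\le0\}$, and it maps positive reals to positive reals. Hence $H(\{\operatorname{Re}s>0\})$ meets the open right half-plane in a nonempty, open and relatively closed set, so it contains that half-plane. Since $\operatorname{Re}(-\eta\alpha g)>0$, there is a solution with $\operatorname{Re}s>0$. The linearization thus has an eigenvalue $1+s$ outside the unit circle. □
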